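# Sharp Stability and Acceleration of Global Momentum Compression with Detached Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sparse communication method GMC+ of Shi et al., each worker adds the global momentum to its error residual before compression. It also evaluates its gradient at a point shifted by a fraction $\lambda$ of that residual. The known guarantee requires the momentum coefficient $\beta$ to be smaller than the compression ratio $\delta$, and $\lambda$ is tuned by experiment. We ask how $\lambda$ governs the use of momentum, and we answer for random sparsification on convex quadratics with arbitrarily different local Hessians.

At $\lambda=1/2$, GMC+ is mean-square stable in the whole stability region $\eta L<2(1+\beta)$ of uncompressed momentum, however small $\delta$ is. No other $\lambda$ has this property, and it is lost if the momentum is made local. We also determine the best achievable convergence time for every $\lambda$, up to absolute constants. For condition number $\kappa$ and fixed $\lambda$, it is of order $\kappa/\delta$ below one half, $\sqrt\kappa/\delta$ at one half, and $\sqrt{\kappa/\delta}+1/\delta$ above one half.

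## 1 Introduction

Training a model on $K$ workers amounts to solving

$$\min_{w\in\mathbb R^d}F(w)=\frac1K\sum_{k\in[K]}F_k(w),\tag{1}$$

where $F_k$ is the loss on worker $k$. To save bandwidth, a worker can send a fraction $\delta$ of its coordinates and keep the rest in an error residual.

This technique, error feedback, limits the learning rate. For $L$-smooth, $\mu$-strongly convex losses with a common minimizer, it uses $\eta\asymp\delta/L$ and needs about $\kappa/\delta$ iterations to halve the error, where $\kappa=L/\mu$ (Stich and Karimireddy, 2020). Berg Thomsen et al. (2025, 2026) prove that this is tight for contractive compressors.

Known accelerated methods are built specially for the purpose. They add auxiliary sequences or control variates (Murata and Suzuki, 2019; Li et al., 2020; Qian et al., 2021; Gao et al., 2025), or they compress many times per update to reach $\widetilde O(\sqrt\kappa/\delta)$ rounds (He et al., 2023).

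Another line of work moves the point at which the gradient is evaluated. Xu et al. (2021) shift it by the whole residual. Detached error feedback (Xu and Huang, 2022) shifts it by a fraction $\lambda$, as does the method of Redie et al. (2026). Shi et al. (2019) combine this shift with global momentum in GMC+, whose case $\lambda=0$ is their method GMC. They prove non-convex convergence under bounded gradients and $\beta\le\delta/(4\sqrt{2+\delta})$. At their compression ratio $\delta=1/1024$, this means $\beta<0.0002$. Their experiments use $\beta=0.9$. With random blockwise sparsification (RBGS), training nearly fails at $\lambda=0$ and is best at $\lambda=0.5$.

This raises a question: **for which $\lambda$ does momentum survive being fed back through the compressor?**

The closest answers concern workers that periodically synchronize the whole model. In that setting, Charles and Konečný (2021) analyze server momentum on quadratics through a surrogate loss, and Sharma et al. (2026) characterize its mean-square stability. In GMC+, different coordinates are synchronized at different random times, and the masks and local Hessians need not commute.

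Our contributions are as follows.

- We prove that GMC+ is stable whenever $\lambda\ge1/2$ and $\lambda\eta L<1+\beta$. This condition involves neither $\delta$ nor any measure of heterogeneity. The value $\lambda=1/2$ is the only one that keeps the full stability region of uncompressed momentum.
- We prove that local momentum has no such guarantee for any $\lambda<1$.
- We give matching upper and lower bounds on the optimally tuned rate, uniformly in $\lambda$, $\delta$ and $\kappa$. For $\lambda\ge1/2$, unmodified GMC+ is accelerated, with one residual and one compressed message per worker per iteration.

To our knowledge, no exact stability region or accelerated rate was previously known for detached error feedback with momentum.

Our setting is narrower than that of the general bounds cited above. The compressor is unbiased up to scale, and the losses are quadratic, apart from a local extension in Corollary 11. Some restriction on the losses is needed for the stability theorem, because uncompressed momentum can already cycle inside this region on non-quadratic strongly convex functions (Lessard et al., 2016).

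## 2 Preliminary

### 2.1 Notations

We equip $(\mathbb R^d)^K$ with the inner product $\langle x,y\rangle=\frac1K\sum_kx_k^\top y_k$ and identify $\mathbb R^d$ with the vectors whose blocks are all equal. The orthogonal projection onto this subspace is $J$. We write $J^\perp=I-J$, $\bar x=Jx$ and $x_\perp=J^\perp x$. The spectral radius of $A$ is $r(A)$.

The letter $C$ denotes an absolute constant that may change between occurrences. Constants in $O(\cdot)$ and $\asymp$ are also absolute. Throughout,

$$\epsilon=1-\beta,\qquad\theta=2\lambda-1,\qquad a=\lambda(1-\delta),\qquad\ell=a+\delta .$$

### 2.2 GMC+

Let $\eta>0$, $\beta\in[0,1)$ and $\lambda\in[0,1]$. Starting from $w_{-1}=w_0$ and $e_{0,k}=0$, worker $k$ computes a possibly stochastic gradient $g_{t,k}$ at $w_{t,k}=w_t-\lambda\eta e_{t,k}$. The updates are

$$\begin{aligned}
e_{t+\frac12,k}&=e_{t,k}+g_{t,k}-\tfrac\beta\eta(w_t-w_{t-1}),\\
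e_{t+1,k}&=e_{t+\frac12,k}-\mathcal C(e_{t+\frac12,k}),\\
w_{t+1}&=w_t-\tfrac\eta K\textstyle\sum_k\mathcal C(e_{t+\frac12,k}).
\end{aligned}\tag{2}$$

Without compression this is the heavy-ball method. On a strongly convex quadratic with largest curvature $L$, that method is stable exactly when $\eta L<2(1+\beta)$ (Polyak, 1964).

### 2.3 Problem Formulation

The following assumptions are in force throughout.

**Assumption 1.** There is $\delta\in(0,1/2]$ such that, conditionally on everything computed before the current compression, each worker's compressor satisfies

$$\mathbb E\,\mathcal C(v)=\delta v,\qquad\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2 .$$

The compressors of different workers may be dependent in any way. Every fresh random mask that keeps each coordinate with probability $\delta$ qualifies, including RBGS. So does every unbiased compressor of relative variance at most $1/\delta-1$, after multiplication by $\delta$. Greedy selection of the largest entries does not.

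**Assumption 2.** Each $F_k$ is quadratic with Hessian $0\preceq H_k\preceq LI$, and $\frac1K\sum_kH_k\succ0$. The minimizer of (1) is $w^*$.

**Assumption 3.** For all $t$, $\frac1K\sum_k\mathbb E\|g_{t,k}-H_k(w_{t,k}-w^*)\|^2\le\sigma^2$.

Thus $\sigma^2$ covers both the gradient noise and the local gradients at $w^*$. It is zero for exact gradients and a common minimizer.

We say that GMC+ **has rate** $s\in(0,1)$ if there is $C_0$ such that, for all $t$ and $w_0$,

$$\mathbb E\|w_t-w^*\|^2\le C_0\big((1-s)^t\|w_0-w^*\|^2+\eta^2\sigma^2\big).\tag{3}$$

It is **stable** if it has some rate.

All our negative results hold on **test problems**. In a test problem, every worker has the loss $\frac12w^\top Hw$ with the same diagonal $H\succ0$, and gradients are exact. The workers share a fresh mask that keeps each coordinate with probability $\delta$.

## 3 Stability of GMC+

This section states the lemmas and the stability theorem. The proofs are in Appendix A.

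### 3.1 Framework of the Analysis

Translate so that $w^*=0$. Let $p_t=(-\eta e_{t+\frac12,k})_k$, and write the vector of messages $(-\eta\,\mathcal C(e_{t+\frac12,k}))_k$ as $\delta p_t+n_t$. By Assumption 1, $n_t$ has conditional mean zero and conditional second moment at most $\delta(1-\delta)\|p_t\|^2$. Put

$$G=\eta\operatorname{diag}(H_k),\qquad D=I-\beta J,\qquad E=aI+\delta J .$$

The next gradients are evaluated at $w_t+Ep_t+(J-\lambda I)n_t$. Hence $X_t=(w_t,p_t)$ satisfies

$$X_{t+1}=AX_t+Bn_t+(0,u_{t+1}),\qquad X_0=(w_0,-Gw_0+u_0),\tag{4}$$

where $\mathbb E\|u_t\|^2\le\eta^2\sigma^2$ and

$$\begin{aligned}
A(w,p)&=\big(w+\delta\bar p,\ (I-\delta D)p-G(w+Ep)\big),\\
Bn&=\big(\bar n,\ -Dn-G(J-\lambda I)n\big).
\end{aligned}$$

For a state $X$ and $\rho>r(A)$, let $(\hat w_t,\hat p_t)=A^{t-1}X$ and define

$$P_X(\rho)=\sum_{t\ge1}\rho^{-2t}\|\hat p_t\|^2,\qquad W_X(\rho)=\sum_{t\ge1}\rho^{-2t}\|\hat w_t\|^2 .$$

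For $X=Bn$ we write $P_n$ and $W_n$, and we set $\Gamma_n=\delta(1-\delta)P_n$. This quantity bounds the future compression noise directly caused by one compression error $n$.

The first lemma is a version of the classical $H_2$ small-gain criterion for multiplicative noise (see Bamieh, 2012).

**Lemma 1.** Let $\eta L\le4$ and $r(A)<\rho<1$. If $\Gamma_n(\rho)\le\|n\|^2$ for all $n$, then GMC+ has rate $1-\rho$ with $C_0=C\Lambda^4(1-\rho)^{-4}$, where $\Lambda^2=\max_{\|X\|=1}\big(P_X(\rho)+W_X(\rho)\big)$.

The difficulty is to bound $\Gamma_n$ sharply when $G$ and $J$ do not commute. Our main observation is that $A$ is self-adjoint for the symmetric, possibly indefinite, form

$$[(w,p),(w',p')]=\langle p,Ep'\rangle+\langle w,p'\rangle+\langle p,w'\rangle+\epsilon\langle w,w'\rangle .$$

In systems theory such a symmetry is called reciprocity (Willems, 1972). Here it reduces a combination of the two infinite sums to two values of the resolvent.

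**Lemma 2.** Let $\phi_X(z)=[X,(z-A)^{-1}X]$. For every $\rho>r(A)$,

$$aP_X(\rho)+\Big(\epsilon-\frac{1-\rho^2}\delta\Big)W_X(\rho)=\frac{\|\hat w_1\|^2}\delta+\frac{\phi_X(\rho)-\phi_X(-\rho)}{2\rho}.\tag{5}$$

Moreover, if $\lambda>0$, every non-real eigenvalue $z$ of $A$ satisfies $|z|^2\le1-\delta\epsilon$.

To evaluate the resolvent for $\lambda>0$, let $q(z)=\delta+\ell(z-1)$ and $b(z)=(1-\lambda)z+\lambda\beta$. Define

$$\begin{aligned}
M(z)&=G+\frac{(z-1)(z-1+\delta\epsilon)}{q(z)}J+\frac{z-1+\delta}aJ^\perp,\\
v(z)&=\frac{(z-1)b(z)}{q(z)}\bar n-\frac z{1-\delta}n_\perp .
\end{aligned}$$

**Lemma 3.** Let $z$ be real, with $q(z)\ne0$ and $M(z)$ invertible. Then $z-A$ is invertible and $\phi_{Bn}(z)=\psi_n(z)+\gamma_n$, where

$$\psi_n(z)=\langle v,M^{-1}v\rangle-\frac{b(b+\lambda\epsilon)}q\|\bar n\|^2-\frac{\lambda z}{1-\delta}\|n_\perp\|^2 .\tag{6}$$

The term $\gamma_n$ does not depend on $z$, and $|\gamma_n|\le(1+\eta L)\|n\|^2$.

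The term $\gamma_n$ cancels in (5), so the Hessians enter only through $M^{-1}$. Monotonicity of the matrix inverse then removes the heterogeneity.

**Lemma 4.** Let $\lambda>0$ and $h\ge\eta L$. Put

$$b_-=\theta-\lambda\epsilon,\qquad N=h\theta-2\epsilon,\qquad\pi_h=2(2-\lambda h)+\delta N .$$

If $\pi_h>0$ and $2-\delta-ah>0$, then $r(A)<1$ and

$$\lambda\Gamma_n(1)+\delta\epsilon W_n(1)\le\Big(\frac{1+\lambda\epsilon}2+\frac{\delta b_-N}{2\pi_h}\Big)\|\bar n\|^2+\frac\lambda2\Big(1+\frac{\delta(\lambda h-1)}{2-\delta-ah}\Big)\|n_\perp\|^2 .\tag{7}$$

### 3.2 Stability Region

The converse statements rest on one more lemma.

**Lemma 5.** Suppose that GMC+ has rate $s$ on a test problem, and let $h=\eta H_{jj}$ for any $j$. Then

$$\Theta:=\delta\epsilon\Big(\frac{1+\beta}h-\frac12\Big)+(1-\delta)\theta\Big(1-\frac{\lambda h}2\Big)>0,\tag{8}$$

and

$$h\ell\le4,\qquad s^2\le4\delta h,\qquad s\le\frac{4h}\epsilon,\qquad s\le4\delta(1-\delta)\theta+\frac{8\delta^2\epsilon}h .\tag{9}$$

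**Theorem 6.** Fix any $\delta\in(0,1/2]$.

1. If $\lambda\ge1/2$ and $\lambda\eta L<1+\beta$, then GMC+ is stable.
2. For $\lambda=1/2$, GMC+ is stable on all problems satisfying Assumptions 1–3 if and only if $\eta L<2(1+\beta)$.
3. For every $\lambda\ne1/2$, there are $\beta$ and $\eta$ with $\eta L<2(1+\beta)$ for which GMC+ is not stable on a test problem.
4. If $\lambda<1/2$, stability on a test problem with largest curvature $L$ requires
$$\eta L<\frac{2\delta(1-\beta)}{(1-\delta)(1-2\lambda)} .$$

**Remark.** Take $\beta=0.9$ and $\delta=1/1024$, as in the experiments of Shi et al. Stability then requires $\eta L<0.0002$ at $\lambda=0$, whereas the exact threshold at $\lambda=1/2$ is $3.8$. This agrees with their failure at $0$ and their best result at $0.5$. Their network also trains well at $\lambda=0.3$, so the quadratic theory is not a complete account of those experiments.

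### 3.3 Benefit of Global Momentum

The local momentum variant of Xu and Huang (2022) replaces the first line of (2) by

$$m_{t+1,k}=\beta m_{t,k}+g_{t,k},\qquad e_{t+\frac12,k}=e_{t,k}+m_{t+1,k},\qquad m_{0,k}=0 .$$

**Proposition 7.** Fix any $\lambda<1$, $\delta$, $\eta>0$, test problem and $w_0\ne0$. For all $\beta$ sufficiently close to $1$, the sequence $\mathbb Ew_t$ of the local momentum variant is unbounded.

By contrast, GMC+ with $\lambda=1/2$ and $\eta L<2$ is stable for every $\beta<1$. The proposition makes no claim about $\lambda=1$.

## 4 Acceleration of GMC+

We now quantify the rate. The proofs are in Appendix B. Let $\nu>0$ be the smallest eigenvalue of $G+\delta J^\perp$. If every $H_k\succeq\mu I$, then $\nu\ge\eta\mu$.

**Theorem 8.** There is an absolute constant $c\in(0,1)$ with the following property. Let $\beta\ge1/2$, and suppose that either

$$\text{(a)}\quad\eta L\le\frac{c\,\delta\epsilon}{\epsilon+|\theta|},\qquad\text{or}\qquad\text{(b)}\quad\epsilon\le\frac\theta4\ \text{ and }\ \eta L\le\frac12 .$$

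Then GMC+ has rate $s=c\min\{\delta\epsilon,\ \nu/\epsilon\}$, with $C_0\le Cs^{-14}$.

The constant $C_0$ does not depend on $d$ or $K$, and it costs only a logarithmic factor in the number of iterations.

Let $T^*(\lambda,\delta,\kappa)$ be the infimum of $1/s$ over all choices of $\eta,\beta,s$ such that GMC+ has rate $s$ on every problem satisfying Assumptions 1–3 with $\mu I\preceq H_k\preceq LI$.

**Theorem 9.** Uniformly in $\lambda\in[0,1]$, $\delta\in(0,1/2]$ and $\kappa\ge1$,

$$T^*(\lambda,\delta,\kappa)\asymp\sqrt{\frac\kappa\delta}+\frac1{\delta\big(\theta+\sqrt{\theta^2+1/\kappa}\,\big)},\qquad\theta=2\lambda-1 .\tag{10}$$

For fixed $\lambda$ this gives three regimes. The transition from $\kappa$ to $\sqrt\kappa$ is completed in a window of width $\kappa^{-1/2}$ around $1/2$.

| Detached coefficient | Order of $T^*$ |
|---|---|
| $\lambda<1/2$, including GMC | $\kappa/\delta$ |
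| $\lambda=1/2$ | $\sqrt\kappa/\delta$ |
| $\lambda>1/2$ | $\sqrt{\kappa/\delta}+1/\delta$ |

**Remark.** Both ingredients of GMC+ are needed. For fixed $\lambda<1/2$, no momentum coefficient improves on the order of plain error feedback. For $\lambda\ge1/2$, the first and third inequalities in (9) give $1/s\ge(1-\beta)\kappa/32$.

Acceleration persists when no worker can identify $w^*$ alone, as in a consistent least-squares system split by rows.

**Corollary 10.** Let $\lambda\ge1/2$, and assume only that $\frac1K\sum_kH_k\succeq\mu I$. With $\beta=1-1/(2\sqrt\kappa)$ and $\eta=c\delta/(5L)$, GMC+ has a rate $s$ with $1/s=O(\sqrt\kappa/\delta)$.

The rates also hold locally for non-quadratic losses.

**Corollary 11.** Let the $F_k$ be twice continuously differentiable near a common minimizer $w^*$, with Hessians at $w^*$ as in Assumption 2. Use exact gradients and random masks. Suppose that the conditions of Theorem 6(1) or Theorem 8 hold, and let $s$ be the rate obtained there. For every $\alpha>0$, if $w_0$ is close enough to $w^*$, then with probability at least $1-\alpha$ the sequence $(1-s)^{-t}\|w_t-w^*\|^2$ is bounded.

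**Remark.** If the local minimizers differ, (3) gives convergence only to a neighborhood of $w^*$, whose size we have not optimized. The last row of the table therefore does not contradict the general $\Omega(\sqrt\kappa/\delta)$ lower bound of He et al. (2023).

With masks and exact gradients, the difference of two runs that use the same masks obeys (4) with $u_t=0$. So $s$ is still a rate at which the initialization is forgotten. If the mask is shared and the Hessians are equal, as in the quadratic example of Shi et al., then $(w_t,\bar p_t)$ obeys the noiseless one-worker recursion. In that case convergence is exact for any local minimizers.

## 5 Conclusion

The detached coefficient decides whether global momentum survives random compression. On heterogeneous quadratics, one half is the only value that preserves the full heavy-ball stability region, and it is also the threshold for acceleration. Greedy compressors, global rates for non-quadratic losses and the sharp size of the noise term remain open.

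## Appendix A. Stability Analysis of GMC+

### A.1 Proof of Lemma 1

The positive semidefinite quadratic form $V(X)=P_X(\rho)$ satisfies $V(AX)=\rho^2V(X)-\|p\|^2$. Since $n_t$ is conditionally centered,

$$\mathbb EV(AX_t+Bn_t)=\rho^2\mathbb EV(X_t)-\mathbb E\|p_t\|^2+\mathbb EV(Bn_t)\le\rho^2\mathbb EV(X_t).$$

Write $\|\cdot\|_{L^2}$ for the root mean square. Minkowski's inequality applied to (4) gives

$$\|n_t\|_{L^2}\le\|p_t\|_{L^2}\le(\mathbb EV(X_t))^{1/2}\le\Lambda\Big(\rho^t\|X_0\|_{L^2}+\frac{\eta\sigma}{1-\rho}\Big).$$

Now unroll (4), using $\|A^j\|\le\Lambda\rho^{j+1}$ and $\|B\|\le C$:

$$\|X_t\|_{L^2}\le C\Lambda^2\Big((1+t)\rho^t\|X_0\|_{L^2}+\frac{\eta\sigma}{(1-\rho)^2}\Big).$$

Finally, $(1+t)\rho^{t/2}\le C/(1-\rho)$ and $\|X_0\|_{L^2}\le C\|w_0\|+\eta\sigma$. Squaring gives (3). ∎

### A.2 Proof of Lemma 2

Since $Dw=\epsilon w$ for $w\in\mathbb R^d$,

$$[(w,p),(I-A)(w',p')]=\langle w+Ep,\,G(w'+Ep')\rangle+\delta\langle p,(ED-J)p'\rangle .$$

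The right side is symmetric, so $A$ is self-adjoint for the form. Also, for $X=(w,p)$,

$$[X,X]=a\|p\|^2+\epsilon\|w\|^2+\frac{\|w+\delta\bar p\|^2-\|w\|^2}\delta .\tag{11}$$

By self-adjointness,

$$\sum_{t\ge1}\rho^{-2t}[A^{t-1}X,A^{t-1}X]=[X,(\rho^2-A^2)^{-1}X]=\frac{\phi_X(\rho)-\phi_X(-\rho)}{2\rho}.$$

Evaluate the left side with (11), using $\sum_{t\ge1}\rho^{-2t}\|\hat w_{t+1}\|^2=\rho^2W_X-\|\hat w_1\|^2$. This proves (5).

If $AX=zX$ with $z$ non-real and $X\ne0$, the Hermitian extension of the form satisfies $[X,X]=0$. By (11),

$$a\|p\|^2+\big(\epsilon+(|z|^2-1)/\delta\big)\|w\|^2=0 .$$

As $a>0$, this forces $|z|^2\le1-\delta\epsilon$. ∎

### A.3 Proof of Lemma 3

Put $x=w+Ep$. The equation $(z-A)(w,p)=(w',p')$ reads

$$(z-1)w-\delta\bar p=w',\qquad(z-1+\delta D)p+Gx=p' .\tag{12}$$

The first equation and the definition of $x$ give

$$\bar p=\frac{(z-1)\bar x-w'}q,\qquad p_\perp=\frac{x_\perp}a,\qquad w=\bar x-\ell\bar p .\tag{13}$$

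The second equation then becomes $Mx=y$, where $y=p'+\frac{z-1+\delta\epsilon}qw'$. Hence $z-A$ is invertible. Using $\epsilon q+(1-\epsilon\ell)(z-1)=z-1+\delta\epsilon$, we get

$$[(w',p'),(w,p)]=\langle x,p'\rangle+\langle\bar p+\epsilon w,w'\rangle=\langle y,M^{-1}y\rangle-\frac{1-\epsilon\ell}q\|w'\|^2 .$$

Take $(w',p')=Bn$ and let $x_1=(1-\lambda)\bar n-\lambda n_\perp$. In $y+Mx_1$ the terms containing $G$ cancel, and what remains is $v$. Therefore

$$\phi_{Bn}(z)=\langle v,M^{-1}v\rangle-2\langle v,x_1\rangle+\langle x_1,Mx_1\rangle-\frac{1-\epsilon\ell}q\|\bar n\|^2 .$$

Apart from $\langle v,M^{-1}v\rangle$ and $\langle x_1,Gx_1\rangle$, the coefficient of $\|n_\perp\|^2$ is $-\frac{\lambda z}{1-\delta}-\lambda$. The coefficient of $\|\bar n\|^2$ is

$$\frac{-2(1-\lambda)(z-1)b+(1-\lambda)^2(z-1)(z-1+\delta\epsilon)-1+\epsilon\ell}q=-\frac{b(b+\lambda\epsilon)}q+(1-\lambda)\epsilon .$$

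This proves (6) with $\gamma_n=\langle x_1,Gx_1\rangle+(1-\lambda)\epsilon\|\bar n\|^2-\lambda\|n_\perp\|^2$. ∎

### A.4 Proof of Lemma 4

For $z\ge1$ we have $M(z)\succeq M(1)=G+\frac\delta aJ^\perp\succ0$, by Assumption 2. Since $\pi_h=4-2\delta\epsilon-h(2a+\delta)$ and $G\preceq hI$,

$$-M(-1)\succeq\frac{\pi_h}{2a+\delta}J+\frac{2-\delta-ah}aJ^\perp\succ0 .\tag{14}$$

For $z=1-u$ with $u\ge2$, the coefficient of $J$ in $M(z)$ is $-u(u-\delta\epsilon)/(\ell u-\delta)$. It decreases in $u$, because $\ell u^2-2\delta u+\delta^2\epsilon\ge0$. So $M(z)\preceq M(-1)\prec0$ for $z\le-1$. Lemmas 2 and 3 now give $r(A)<1$.

Next,

$$\langle n_\perp,M(1)^{-1}n_\perp\rangle=\sup_x\{2\langle n_\perp,x\rangle-\langle x,M(1)x\rangle\}\le\frac a\delta\|n_\perp\|^2 .\tag{15}$$

Inserting this in (6) yields

$$\psi_n(1)\le-\frac{1-\lambda\epsilon}\delta\|\bar n\|^2+\frac\lambda\delta\|n_\perp\|^2 .$$

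At $z=-1$ we have $b=b_-$, $b+\lambda\epsilon=\theta$ and $q=-(2a+\delta)$. By (14),

$$\begin{aligned}
-\psi_n(-1)&\le\frac{b_-(4b_--\theta\pi_h)}{(2a+\delta)\pi_h}\|\bar n\|^2+\frac\lambda{1-\delta}\Big(\frac1{2-\delta-ah}-1\Big)\|n_\perp\|^2\\
&=\frac{b_-N}{\pi_h}\|\bar n\|^2+\frac{\lambda(\lambda h-1)}{2-\delta-ah}\|n_\perp\|^2 ,
\end{aligned}$$

where we used $4b_--\theta\pi_h=(2a+\delta)N$. Substitute both bounds in (5) with $\rho=1$ and multiply by $\delta$. ∎

### A.5 Proof of Lemma 5

Consider coordinate $j$ with $w_0\ne0$. All workers have the same state, and

$$(w',p')=\begin{cases}(w+p,\ \beta p-h(w+p))&\text{with probability }\delta,\\(w,\ p-h(w+\lambda p))&\text{with probability }1-\delta.\end{cases}$$

*First moments.* The means $\mathbb Ew_t$ satisfy the linear recurrence with characteristic polynomial

$$\pi(z)=(z-1)(z-1+\delta\epsilon)+hq(z)$$

and initial values $w_{-1}=w_0$. Since $\pi(1)\ne0$, both roots $z_1,z_2$ are excited. Indeed,

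$$\mathbb Ew_t-z_2\mathbb Ew_{t-1}=z_1^t(1-z_2)w_0,$$

and the same holds with the roots exchanged. Hence $|z_i|\le\sqrt{1-s}\le1-s/2$.

The numbers $1-z_i$ have modulus between $s/2$ and $2$. Their sum is $\delta\epsilon+h\ell$, their product is $\delta h$, and their reciprocals sum to $\epsilon/h+\ell/\delta$. This gives the first three inequalities in (9). Since both roots lie in the open unit disc, we also have $\pi(-1)>0$.

*Second moments.* Let $Z=\beta-h/2$ in the first outcome and $Z=1-\lambda h$ in the second. Then

$$p'+\tfrac h2w'=Zp-\tfrac h2w,\qquad m:=1+\mathbb EZ=\tfrac12\pi(-1)>0 .$$

Define $Q=\frac1h(p+\frac h2w)^2+\frac m{2\delta}w^2$. Since $\mathbb Ew'^2-w^2=\delta(2wp+p^2)$, the mixed terms cancel and

$$\mathbb EQ'-Q=-\,\mathbb E\Big[(1+Z)\Big(\frac{1-Z}h-\frac12\Big)\Big]p^2=-\Theta p^2 .$$

Also $\Theta=m\vartheta-\operatorname{Var}(Z)/h\le m\vartheta$, where $\vartheta=\delta\epsilon/h+(1-\delta)\theta/2$.

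Both $\mathbb Ew_t^2$ and $\mathbb Ep_t^2=\mathbb E(w_{t+1}-w_t)^2/\delta$ decay geometrically. Therefore $\mathbb EQ_T=\Theta\sum_{t\ge T}\mathbb Ep_t^2$, and $Q_0>0$ gives (8).

Let $S_T=\sum_{t\ge T}\mathbb Ew_t^2$. We have

$$\delta\sum_{t\ge T}\mathbb E(2w_tp_t+p_t^2)=-\mathbb Ew_T^2\le0,$$

so the Cauchy–Schwarz inequality gives $\sum_{t\ge T}\mathbb Ep_t^2\le4S_T$. Thus

$$\frac m{2\delta}\mathbb Ew_T^2\le\mathbb EQ_T\le4m\vartheta S_T,$$

which means $S_{T+1}\ge(1-8\delta\vartheta)S_T$. Since $S_0>0$ and $(1-s)^{-T}S_T$ is bounded, $s\le8\delta\vartheta$. This is the last inequality in (9). ∎

### A.6 Proof of Theorem 6

*Part 1.* Apply Lemma 4 with $h=\eta L$. Its hypotheses hold because $N\ge-2\epsilon$ and $\lambda h-1<\beta$, so that

$$\pi_h>2\epsilon+\delta N\ge2\epsilon(1-\delta),\qquad2-\delta-ah=1-(1-\delta)(\lambda h-1)>\delta .$$

Along the trajectory started at $Bn$, put

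$$R=\sum_{t\ge1}\rho^{-2t}\langle\hat w_t,\hat p_t\rangle,\qquad\bar P=\sum_{t\ge1}\rho^{-2t}\|J\hat p_t\|^2 .$$

Summing the expansion of $\|\hat w_t+\delta J\hat p_t\|^2$ gives

$$2\delta R+\delta^2\bar P=(\rho^2-1)W_n-\|\bar n\|^2 .\tag{16}$$

Take $\rho=1$. Since $W_n+R+\frac14\bar P=\sum_t\|\hat w_t+\frac12J\hat p_t\|^2\ge0$ and $\delta\le1/2$,

$$W_n(1)\ge\frac{\|\bar n\|^2}{2\delta}-\frac{1-2\delta}4P_n(1).$$

Insert this in (7). With $\omega=\lambda-\frac\epsilon4+\frac{\delta\epsilon}{4(1-\delta)}>0$, we obtain

$$\omega\,\Gamma_n(1)\le\frac12\Big(1-(1-\lambda)\epsilon+\frac{\delta b_-N}{\pi_h}\Big)\|\bar n\|^2+\frac{\lambda(1+\beta)}2\|n_\perp\|^2 .$$

The second coefficient is at most $\lambda-\epsilon/4<\omega$. The first coefficient is less than $\omega$ exactly when

$$\frac{\delta b_-N}{\pi_h}<\theta\Big(1-\frac\epsilon2\Big)+\frac{\delta\epsilon}{2(1-\delta)} .$$

To verify this, note that $b_-=\theta(1-\epsilon/2)-\epsilon/2$ and consider three cases.

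- If $b_-N\le0$, the inequality is immediate.
- If $b_-,N>0$, then $\pi_h>\delta N$, so the left side is less than $b_-$.
- If $b_-,N<0$, then $|b_-|\le\epsilon/2$ and $|N|\le2\epsilon$, so the left side is less than $\delta\epsilon/(2(1-\delta))$.

Hence $\max_{\|n\|=1}\Gamma_n(1)<1$. By continuity the same holds for some $\rho\in(r(A),1)$, and Lemma 1 applies.

*Parts 2–4.* Use Lemma 5 with $h=\eta L$. For $\theta=0$, (8) says that $h<2(1+\beta)$, which together with part 1 proves part 2. As $(\beta,h)\to(1,4)$ inside the region $h<2(1+\beta)$, we have $\Theta\to-(1-\delta)\theta^2$, which proves part 3. Part 4 follows from $s>0$ and the last inequality in (9). ∎

### A.7 Proof of Proposition 7

Consider a coordinate with $w_0\ne0$ and let $h=\eta H_{jj}$. The means of $w_t$, $p_t$ and $y_t=-\eta m_{t+1}$ evolve by

$$w'=w+\delta p,\qquad y'=\beta y-h(w+\ell p),\qquad p'=(1-\delta)p+y',$$

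starting from $(w_0,0,0)$ at time $-1$. For large $|z|$ this gives

$$\sum_{t\ge0}z^{-t}\,\mathbb Ep_t=-\frac{hw_0z^3}{\Pi(z)},\qquad\Pi(z)=(z-1)(z-\beta)(z-1+\delta)+hzq(z).$$

At $\beta=1$ the roots of $\Pi$ have product $1-\delta$. Moreover, $\Pi(0)<0$ and $\Pi(1-\delta)=h\delta(1-\delta)^2(1-\lambda)>0$. One root therefore lies in $(0,1-\delta)$, and the other two have product greater than $1$.

By continuity, $\Pi$ has a root outside the unit circle for all $\beta$ near $1$. Hence $\mathbb Ep_t=(\mathbb Ew_{t+1}-\mathbb Ew_t)/\delta$ is unbounded, and so is $\mathbb Ew_t$. ∎

## Appendix B. Convergence Rate Analysis of GMC+

### B.1 Proof of Theorem 8

Let $s_0=\frac18\min\{\delta\epsilon,\nu/\epsilon\}\le\delta/16$ and $s=8cs_0$, with $c\le1/8$. The constants $C$ below do not depend on $c$. We show that $\rho=1-s$ satisfies

$$\Gamma_n(\rho)\le\|n\|^2\quad\text{for all }n,\qquad\Lambda^2\le Cs^{-5}.$$

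Lemma 1 then finishes the proof.

We may assume $\lambda>0$. Indeed, condition (a) at $\lambda=0$ implies it for small $\lambda>0$. Both bounds pass to the limit, because partial sums are continuous in $\lambda$.

**Step 1: the spectrum and the undiscounted bound.** In both cases $\eta L\le1/2$, so $\|A-I\|\le\sqrt2(\delta+\eta L)\le\sqrt2$. Thus $\|(z-A)^{-1}\|\le3$ for $|z+1|\le1/4$. On that interval, $\psi_n=\phi_{Bn}-\gamma_n$ and its derivative are $O(\|n\|^2)$.

For $|z-1|\le s_0$ we have $|q(z)-\delta|\le\delta/16$ and $b(z)\in[1/4,2]$. In $M(z)-M(1)$, the coefficient of $J$ has modulus at most $\frac65s_0\epsilon\le\frac3{20}\nu$. The coefficient of $J^\perp$ has modulus at most $\frac\delta{16a}$. Since $M(1)\succeq\nu I$ and $M(1)\succeq\frac\delta aJ^\perp$,

$$\tfrac12M(1)\preceq M(z)\preceq\tfrac32M(1).\tag{17}$$

Apply Lemma 4 with $h=1/2$, for which $\pi_h\ge5/2$, $|N|\le3/2$ and $|b_-|\le|\theta|+\epsilon$. Writing $\mathcal E_n=aP_n+\epsilon W_n$, we get $r(A)<1$ and

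$$\delta\mathcal E_n(1)\le\Big(\frac12+\frac{|\theta|}4+\frac{3\epsilon}4\Big)\|\bar n\|^2+\frac\lambda2\|n_\perp\|^2 .\tag{18}$$

By (17) and Lemma 3, the real eigenvalues of $A$ lie in $[1-\sqrt2,\,1-s_0)$. By Lemma 2, the others have modulus at most $\sqrt{1-\delta\epsilon}<1-s_0$. So $r(A)<1-s_0$. For $\rho\ge1-s_0$, the coefficient of $W$ in (5) is at least $\frac34\epsilon$.

**Step 2: the cost of discounting.** The quantity $\Delta(n)=\mathcal E_n(1-s)-\mathcal E_n(1)$ is a positive semidefinite quadratic form in $n$. We bound it on each of the two subspaces.

First let $n=\bar n$, and put

$$\chi(z)=\langle v,M^{-1}v\rangle=\frac{(z-1)^2b(z)^2}{q(z)^2}\langle n,M(z)^{-1}n\rangle .$$

Then $\chi(1)=0$, and $\chi(1-s)\le C\chi(1+s)$ by (17). By (6) and Step 1, the remaining terms on the right of (5) have derivative $O(\|n\|^2/\delta^2)$ in $\rho$. Hence, for $\rho=1\pm s$,

$$\mathcal E_n(\rho)-\mathcal E_n(1)=\frac{1-\rho^2}\delta W_n(\rho)+\frac{\chi(\rho)}{2\rho}+O\Big(\frac{s\|n\|^2}{\delta^2}\Big).$$

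At $\rho=1+s$ the left side is nonpositive. Therefore

$$\chi(1+s)\le\frac{Cs}\delta\Big(W_n(1+s)+\frac{\|n\|^2}\delta\Big).$$

Use this at $\rho=1-s$, together with $s\le c\delta\epsilon$ and the monotonicity of $W_n$:

$$\delta\Delta(\bar n)\le Cc\,\epsilon\big(\delta W_{\bar n}(1-s)+\|\bar n\|^2\big).$$

Next let $n=n_\perp$. By (5), (6), (15) and (17), $\delta\mathcal E_n(1-s_0)\le C\|n\|^2$. Convexity of $s\mapsto(1-s)^{-2t}$ and monotonicity then give

$$\delta\Delta(n_\perp)\le Cc\|n_\perp\|^2,\qquad\delta\epsilon W_{n_\perp}(1-s)\le C\|n_\perp\|^2 .$$

For general $n$, use $\Delta(n)\le2\Delta(\bar n)+2\Delta(n_\perp)$ and $W_{\bar n}\le2W_n+2W_{n_\perp}$. For small enough $c$,

$$\delta\Delta(n)\le\tfrac14\big(\delta\epsilon W_n(1-s)+\epsilon\|\bar n\|^2+\|n_\perp\|^2\big).$$

From now on, all sums are taken at $\rho=1-s$. Adding (18) and using $\frac\lambda2+\frac14=\frac12+\frac\theta4$, we obtain

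$$\lambda\Gamma_n+\tfrac34\delta\epsilon W_n\le\Big(\frac12+\frac{|\theta|}4+\epsilon\Big)\|n\|^2 .\tag{19}$$

In case (b) the right side is at most $\lambda\|n\|^2$, so $\Gamma_n\le\|n\|^2$.

**Step 3: case (a).** Suppose that $\|n\|=1$ and $\Gamma_n>1$. Let $\tau=\eta L/\delta\le c$. By (19), $\frac34\delta\epsilon W_n\le\epsilon+|\theta|$, so condition (a) gives $\tau\delta W_n\le2c$.

Let $f_1=G(\hat w_1-\lambda n)$ and $f_{t+1}=G(\hat w_{t+1}+a\hat p_t)$. Then

$$\hat p_1=-Dn-f_1,\qquad\hat p_{t+1}=(I-\delta D)\hat p_t-f_{t+1},$$

and

$$\Phi:=\sum_{t\ge1}\rho^{-2t}\|f_t\|^2\le C\tau^2\delta^2(W_n+P_n+1).$$

For the averaged part, sum the identities

$$\begin{aligned}
\langle\hat w_1,\hat p_1\rangle&=-\epsilon\|\bar n\|^2-\langle\hat w_1,f_1\rangle,\\
\langle\hat w_{t+1},\hat p_{t+1}\rangle&=(1-\delta\epsilon)\big(\langle\hat w_t,\hat p_t\rangle+\delta\|J\hat p_t\|^2\big)-\langle\hat w_{t+1},f_{t+1}\rangle
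\end{aligned}$$

with weights $1$ and $\rho^{-2t}$ respectively. This gives

$$(1-\delta\epsilon)\delta\bar P\le(\rho^2-1+\delta\epsilon)R+\epsilon\|\bar n\|^2+\sqrt{W_n\Phi}.$$

By (16), $R\le0$. Also $\rho^2\ge1-\delta\epsilon$ and $\epsilon\le1/2$. Hence

$$\delta(1-\delta)\bar P\le\tfrac12\|\bar n\|^2+\sqrt{W_n\Phi}.$$

For the remaining part,

$$J^\perp\hat p_t=-(1-\delta)^{t-1}n_\perp-\sum_{j=1}^t(1-\delta)^{t-j}J^\perp f_j .$$

We have $\rho^2-(1-\delta)^2\ge\frac{15}8\delta(1-\delta)$. Young's convolution inequality and $(x+y)^2\le\frac54x^2+5y^2$ give

$$\delta(1-\delta)(P_n-\bar P)\le\tfrac23\|n_\perp\|^2+20\Phi/\delta .$$

Adding the two parts,

$$\Gamma_n\le\tfrac23+C\tau\delta(W_n+P_n+1)\le\tfrac23+Cc\,\Gamma_n .$$

For small enough $c$, this contradicts $\Gamma_n>1$.

**Step 4: the prefactor.** Let $\|X\|=1$, and solve (12) at $z=\rho$ with right side $X$. By (17), $\|x\|\le C/\nu$. Equation (13) bounds $\bar p$ and $w$, and the second equation of (12) bounds $p_\perp$. Together they give $\|(\rho-A)^{-1}\|\le C/(\nu\delta)$. By (5), $W_X\le C/(\nu\delta\epsilon)$.

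Finally,

$$\hat p_{t+1}=(I-\delta D-aG)\hat p_t-G\hat w_{t+1},\qquad0\preceq I-\delta D-aG\preceq(1-\delta\epsilon)I .$$

So $P_X\le C(1+W_X)/(\delta\epsilon)^2$. Since $\delta\epsilon\ge s$ and $\nu\ge s^2$, we conclude that $\Lambda^2\le Cs^{-5}$. ∎

### B.2 Proof of Theorem 9

*Upper bound.* We use Theorem 8 with $\nu\ge\eta\mu$.

If $\theta\le\kappa^{-1/2}$, take $\epsilon=1/(2\sqrt\kappa)$ and equality in (a). Then $1/s=O\big((\sqrt\kappa+|\theta|\kappa)/\delta\big)$. In this range, that is the order of the second term of (10), which equals $\frac\kappa\delta\big(\sqrt{\theta^2+1/\kappa}-\theta\big)$.

If $\theta>\kappa^{-1/2}$, take $\eta=1/(2L)$ and $\epsilon=\min\{\theta/4,(\kappa\delta)^{-1/2}\}$. Then (b) holds and $\nu/\epsilon\ge\delta\epsilon/2$. Hence $1/s=O\big(\sqrt{\kappa/\delta}+1/(\delta\theta)\big)$, as required.

*Lower bound.* Take a test problem whose diagonal contains both $\mu$ and $L$. Put $r=s/\delta$ and $\theta'=(1-\delta)\theta$. The third inequality of (9) at $h=\eta\mu$ gives $\delta\epsilon/(\eta L)\le4/(\kappa r)$. The fourth inequality at $h=\eta L$ then gives $r\le4\theta'+32/(\kappa r)$. Solving for $r$,

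$$r\le2\theta'+\sqrt{4\theta'^2+32/\kappa}\le32\big(\theta+\sqrt{\theta^2+1/\kappa}\,\big).$$

For $\theta<0$, the last step follows by rationalizing both sides and using $2|\theta'|\ge|\theta|$. This proves the lower bound for the second term of (10).

If $\theta<0$, the second term dominates the first. If $\theta\ge0$, then $\ell\ge1/2$, so (9) gives $\eta L\le8$ and $s^2\le4\delta\eta\mu\le32\delta/\kappa$. This proves the lower bound for the first term. ∎

### B.3 Proof of Corollary 10

If $\theta<4\epsilon$, condition (a) holds. Otherwise condition (b) holds. Since $\eta L\le\delta$, every $x$ satisfies

$$\eta\mu\|x\|^2\le\langle\bar x,G\bar x\rangle+\eta L\|x_\perp\|^2\le2\langle x,Gx\rangle+3\eta L\|x_\perp\|^2\le3\langle x,(G+\delta J^\perp)x\rangle .$$

Thus $\nu\ge\eta\mu/3$, and Theorem 8 gives the claim. ∎

### B.4 Proof of Corollary 11

The proofs of both theorems give $r(A)<\rho$ and $\Gamma_n(\rho)\le\|n\|^2$ at $\rho=1-s$. Choose $\rho_1\in(\rho,\sqrt\rho)$. Then $\Gamma_n(\rho_1)\le(\rho/\rho_1)^2\|n\|^2$.

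For small $\zeta>0$, the form $V(X)=P_X(\rho_1)+\zeta W_X(\rho_1)$ is therefore positive definite and satisfies $\delta(1-\delta)V(Bn)\le\|n\|^2$. As in Lemma 1, the conditional mean of $V(AX_t+Bn_t)$ is at most $\rho_1^2V(X_t)$.

Equation (4) now holds with $u_{t+1}$ equal to $-\eta$ times the Taylor remainder of the gradients. For masks, $\|n_t\|\le\|p_t\|$, so $u_{t+1}=o(\|X_t\|)$ uniformly over the masks. Hence there is $r>0$ such that the conditional mean of $V(X_{t+1})$ is at most $\rho V(X_t)$ whenever $V(X_t)\le r$.

The process $\rho^{-t}V(X_t)$, stopped when it first exceeds $r$, is thus a nonnegative supermartingale. It exceeds $r$ with probability at most $V(X_0)/r$. This is less than $\alpha$ for $w_0$ close enough to $w^*$. ∎
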